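# The Element-wise Product in GCN-based Recommender Systems: Sample Complexity Linear in Depth without Norm Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders built on graph convolution networks (GCNs) often multiply the embeddings of neighboring users and items element-wise. For width $d$, depth $L$, shared weights and bounded hidden states, Deng et al. bound the generalization gap from $m$ samples by roughly $\mathcal C^{2L}d\sqrt{L/m}$, where $\mathcal C$ bounds the growth of norms in one layer. We determine how far this can be improved for fixed positive weight bounds with $\mathcal C\ge1$, when $d$ exceeds a constant and $L$ exceeds a constant times $\log d$. For the identity, ReLU and LeakyReLU activations, with a margin proportional to the squared feature norm, the worst-case rate over graphs and features is $\Theta(\min\{1,d\sqrt{L/m}\})$.

The main step is a lower bound: even at $\mathcal C=1$, the $2d^2$ weights shatter $\Omega(d^2L)$ comparisons. The graph is regular with $2^{O(L)}$ nodes, or a perfect matching if $L$ is at most a small multiple of $d$. At $\mathcal C=1$ and fixed width, the depth dependence of the capacity falls to $O(\log L)$ without the product, and to $O(\log^2L)$ on perfect matchings with the identity activation.

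## 1 Introduction

A common way to control a deep model is to constrain its weights so that no layer enlarges the hidden states. For ordinary networks, this also stops any layer from enlarging a perturbation. An element-wise product breaks that link: squaring never enlarges a number in $[0,1]$, but it doubles small differences near $1$. We show that a GCN-based recommender can exploit this at every layer.

**GCN-based Recommendation.** NGCF [2] propagates embeddings along the user-item graph, using both linear messages and element-wise products. LightGCN [3] drops the products, the activation and the weight matrices. Deng et al. [1] proved generalization bounds for NGCF with shared weights. Their bounds contain a factor $\mathcal C^{2L}$, whose exponential growth is noted as a weakness in [4], and they suggest constraining the weights to remove it. At $\mathcal C=1$, however, a term $2^L$ remains inside a logarithm and contributes a factor $\sqrt L$. We ask whether this factor and the factor $d$ are necessary.

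**Generalization Analysis for Deep and Graph Networks.** The covering argument of [1] follows those for recurrent networks [5] and message-passing networks [6]. Long and Sedghi [7] show that, for bounded losses, such arguments need only the logarithm of the Lipschitz constant with respect to the parameters.

Known lower bounds under spectral norm constraints recover the product of the norms [8], the norm of the graph diffusion [9], or a sample complexity linear in the width [10]. Daniely and Granot [11] shatter nearly $d^2$ points, with a margin of order $d^{-1/2}$ times the input norm. None of these lower bounds grows with depth when the layer-wise factor is one.

With unrestricted weights and no margin, lower bounds of order parameters times depth are classical [12, 13]. We borrow from them the idea of storing many bits in one weight and reading them out by iteration. Koiran and Sontag [12] do this with a chaotic quadratic map. The new difficulty is to sustain such a computation, at constant margin, in a model that has no biases and cannot increase norms.

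**Contributions and paper structure.** The first two results assume positive weight bounds, large $d$, $L\gtrsim\log d$, and an activation that is the identity on the non-negative part of the allowed range.

1) In Section 3.1, we construct graphs and features on which the model with $\mathcal C=1$ shatters $\Omega(d^2L)$ comparisons at constant relative margin.

2) In Section 3.2, we obtain the optimal inductive and transductive rates for $\mathcal C\ge1$. The factor $\mathcal C^{2L}$ can be removed, and $d\sqrt L$ cannot. The transductive bound of [1] needs a correction.

3) In Section 4, we prove upper bounds that separate the roles of the product, the activation and the graph.

All proofs are in the appendix.

## 2 Preliminary

### 2.1 Problem Formulation

A recommender $f$ assigns a score to each user-item pair $z=(u,i)$. A *comparison* is a pair $(z,z')$. With label $y\in\{\pm1\}$, it incurs the loss $\ell(y(f(z)-f(z')))$, where $\ell:\mathbb R\to[0,1]$ is $C_\ell$-Lipschitz. Our lower bounds use the ramp loss
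$$\ell_\rho(t)=\min\{1,\max\{0,\tfrac12-\tfrac t{2\rho}\}\}.$$

A class $\mathcal F$ *shatters* $(z_j,z_j')_{j\le N}$ *with margin* $\rho$ if, for each $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_j(f(z_j)-f(z'_j))\ge\rho$ for all $j$.

### 2.2 GCN-based Recommendation

Let $\tilde A=(\tilde a_{vw})$ be the normalized adjacency matrix of the bipartite graph. Each node $v$ has a fixed feature $h_v^0=x_v\in\mathbb R^d$. The model of [1, Eq. 2] is
$$h_v^{l+1}=\phi\big(W_1(h_v^l+\bar h_v^l)+W_2(h_v^l\odot\bar h_v^l)\big),\qquad \bar h_v^l=\sum_w\tilde a_{vw}h_w^l,$$
with score $f(u,i)=\langle h_u^L,h_i^L\rangle$. All layers share $W_1,W_2\in\mathbb R^{d\times d}$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 3 Optimal Generalization for GCN-based Recommender Systems

**Assumptions.** The activation is $1$-Lipschitz with $\phi(0)=0$. The graph satisfies $\|\tilde A\|_\infty\le1$, and the features satisfy $\|x_v\|\le R$ and $\|x_v\|_\infty\le b$. As in [1], the class $\mathcal F$ consists of the models with $\|W_1\|\le B_1$, $\|W_2\|\le B_2$, and $\|h_v^l\|_\infty\le b$ for all $v$ and $l\le L$.

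Dividing all states by $b$ replaces $B_2$ by $B_2b$ and $\phi$ by $\phi(b\,\cdot)/b$, so we take $b=1$. The layer-wise constant of [1] is then at most $\mathcal C=2B_1+B_2$, with equality on the graphs we construct, and
$$\max_v\|h_v^l\|\le\mathcal C^lR.\tag{1}$$

We call $\phi$ *linear on $[0,1]$* if $\phi(t)=t$ there. Examples are the identity, ReLU, LeakyReLU and hard-tanh. For hard-tanh, the bound on hidden states holds automatically.

### 3.1 Shattering without Norm Growth

We first build a decoder that uses a contraction and a bias. Here $g$ acts coordinate-wise.

**Lemma 1 (Decoder).** *Let $g(y)=g_1y+g_2y^2$, with $g_1\ge0$, $g_2>0$ and $g(1)\le1<g'(1)$. There are constants $p\in\mathbb N$, $C>0$ and $\varepsilon,t\in(0,1)$, depending only on $g$, with the following property.*

*For $n\ge2$ and $T\ge C\log n$, there are an integer $N\in[\varepsilon n^2T,n^2T]$, vectors $\mathbf c,y_1,\dots,y_N,y_+,y_-\in\mathbb R^{2p+5n}$ of norm at most $C$, and two output coordinates. For every $\sigma\in\{\pm1\}^N$ there is a matrix $V_\sigma$ with $\|V_\sigma\|\le1-\varepsilon$ such that, under $y\mapsto V_\sigma g(y)+\mathbf c$:*

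1. *The trajectories of $y_1,\dots,y_N,y_\pm$ always have entries in $[0,1-\varepsilon]$.*
2. *At time $T$, the trajectory of $y_j$ has outputs $(t+\xi_j,t-\xi_j)$ with $\sigma_j\xi_j\ge\varepsilon$.*
3. *At time $T$, the trajectory of $y_+$ minus that of $y_-$ equals $(\kappa_*,-\kappa_*)$ on the outputs and zero elsewhere, with $\kappa_*\ge\varepsilon$.*

Our main result runs this decoder inside the bias-free model.

**Theorem 1 (Shattering).** *Let $B_1,B_2>0$ with $\mathcal C=1$, and let $\phi$ be linear on $[0,1]$. There are $c,C>0$, depending only on $B_2$, such that the following holds for all $d\ge C$ and $L\ge C\log d$. For some graph, some $R$ and some features of norm at most $R$, the class $\mathcal F$ shatters*
$$N\ge c\,d^2L$$
*comparisons $((u_j,i_+),(u_j,i_-))$ with margin $cR^2$. The graph can be chosen as:*

*(a) a connected regular graph with $2^{O(L)}$ nodes, under random-walk or symmetric normalization, with $1\le R\le C$;*

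*(b) a perfect matching with $N+2$ edges, provided that $L\le cd$.*

**Remark 1.** The decoder keeps a few coordinates near $1$, where the product expands differences. Doing so loses norm at every layer. In (a), each user $u_j$ is attached to two large communities with overlapping features. The element-wise product creates a direction orthogonal to both community features, and the weights convert that direction into the missing bias. This works at every large depth, even for constant width. In (b), each node carries a finite supply in its own coordinates.

### 3.2 Optimal Rate for Inductive & Transductive Learning

**Inductive Learning.** The training set consists of $m$ independent draws from a distribution $\mathcal D$. The *gap* is $\sup_{f\in\mathcal F}(\mathcal L(f)-\hat{\mathcal L}_m(f))$, where $\mathcal L$ is the population loss and $\hat{\mathcal L}_m$ is the training loss. Put $m_*=m$.

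**Transductive Learning.** A fixed list of $m+m'$ labeled comparisons is split uniformly at random into $m$ training and $m'$ test samples. The test loss replaces $\mathcal L$ in the gap. Put $m_*=\min\{m,m'\}$.

The next two lemmas use standard arguments. The first applies the method of [7].

**Lemma 2.** *Let $\Lambda=4C_\ell R^2L\,\mathcal C^L(\mathcal C+B_2)^L$. In both settings, the expected gap is $O(d\sqrt{\log(2+\Lambda)/m_*})$, with an absolute constant.*

**Lemma 3.** *Suppose that $\mathcal F$ shatters $N$ comparisons with margin $\rho$, and use the loss $\ell_\rho$. For every learning algorithm, with output $\hat f$ not necessarily in $\mathcal F$, some $\mathcal D$ gives*
$$\mathbb E\mathcal L(\hat f)-\inf_{f\in\mathcal F}\mathcal L(f)\ge\tfrac1{16}\min\{1,\sqrt{N/m}\}.$$
*In both settings, the worst-case expected gap is at least $\frac1{16}\min\{1,\sqrt{N/m_*}\}$.*

**Theorem 2 (Optimal Rate).** *Fix $B_1,B_2>0$ with $\mathcal C\ge1$, and let $\phi$ be linear on $[0,1]$. There are $c,C>0$ such that, for $d\ge C$, $L\ge C\log d$ and the loss $\ell_{cR^2}$, the supremum of the expected gap over graphs, $R$, features and data is*
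$$\Theta\Big(\min\Big\{1,\ d\sqrt{L/m_*}\Big\}\Big)$$
*in both settings. The worst-case inductive minimax excess loss has the same order. All constants depend only on $B_1$ and $B_2$.*

**Remark 2.** On the instance in Theorem 1(a), the inductive bound of [1, Theorem 1] is $O(d\sqrt{(L+\log m)/m})$. It is therefore tight up to a constant for $d^2L\le m\le2^L$, and only the $\log m$ can be removed for larger $m$. For $\mathcal C>1$, its factor $\mathcal C^{2L}$ is unnecessary. Since Lemma 3 covers all algorithms, augmentation such as Item Mixture [1] cannot improve the worst-case rate.

**Remark 3.** The transductive bound of [1, Theorem 1] divides its complexity term by $\sqrt{m+m'}$, and it is false as stated. Take $m=N$ and let $m'\to\infty$. With failure probability $1/64$, that bound tends to $O(N^{-1/2})$. By Lemma 3, the gap is at least $1/32$ with probability at least $1/32$. The samples can even be made distinct, by enlarging the clusters in Appendix B.1 and using different users from each. Theorem 2 gives the correct denominator, $\sqrt{\min\{m,m'\}}$.

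## 4 Sources of the Depth Dependence

**Proposition 1.** *Let $\mathcal C=1$ and $C_\ell R^2=O(1)$.*

1. *If $B_2=0$, the expected gap is $O(d\sqrt{\log(2L)/m_*})$.*
2. *If $B_2=0$ and $\phi$ is the identity, the expected inductive gap is $O(\sqrt{d/m})$.*
3. *If $B_2>0$ and $\phi=\tanh$, then $|f|\le R^2\varrho^{L-1}$ for all $f\in\mathcal F$, where $\varrho<1$ depends only on $B_2$.*

**Role of the element-wise product.** With the identity activation and $\mathcal C=1$, the product raises the sample complexity at constant accuracy from $O(d)$ to $\Theta(d^2L)$. Without the product, no $1$-Lipschitz activation raises it beyond $O(d^2\log(2L))$.

**Role of the activation.** The bound of [1] sees the activation only through its Lipschitz constant and the bound $b$. These agree for tanh and hard-tanh. Yet at $\mathcal C=1$ with $B_1,B_2>0$, the first gives exponentially small scores, while the second satisfies Theorem 1.

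**Role of the graph.** Some restriction on depth in Theorem 1(b) is unavoidable.

**Theorem 3.** *Fix $d$, $\rho>0$ and $B_1,B_2>0$ with $\mathcal C=1$, and let $\phi$ be the identity. On any perfect matching and for any features, $\mathcal F$ shatters at most $O(\log^2L)$ comparisons with margin $\rho$, as $L\to\infty$.*

In this setting, for large fixed $d$ and small fixed $\rho$, Theorem 1(a) gives $\Omega(L)$. Both graphs have $\|\tilde A\|_\infty=\|\tilde A\|=1$, so neither norm detects the difference.

## 5 Conclusion and Future Work

The element-wise product lets each shared weight carry $\Omega(L)$ bits at constant margin, even when norms cannot grow. In the range of Theorem 2, this settles the dependence of the bound of [1] on width, depth and sample size.

These are worst-case statements. The constants are large, and the features and weights need precision exponential in $L$. We do not determine the rate for $L\ll\log d$, which includes the depths common in practice. It is also open whether graphs of size polynomial in $L$ suffice at constant width.

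## A Proof of Lemma 1

We build a ring that iterates $z\mapsto2z^2-1$, feed it one entry of a table, and read one bit of that entry.

**Step 1: The ring.** Choose $t\in(\frac12,1)$ with $g'(t)>1$, and $w\in(1/g'(t),1)$. Put
$$\kappa=\frac{1-t}2,\qquad \kappa_j=\kappa\,(wg'(t))^{j-p}\quad(1\le j\le p),\qquad w'=\frac{2\kappa_1}{g_2\kappa^2},$$
where $p\ge3$ is large enough that $w'\le w$.

Use $p$ pairs of coordinates $P_1,\dots,P_p$. Pair $j$ *holds* $z$ if $P_j=(t+\kappa_jz,t-\kappa_jz)$. The updates are
$$P_{j+1}\leftarrow\frac w2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}g(P_j)+\binom tt\qquad(j<p),$$
$$P_1\leftarrow\frac{w'}2\begin{pmatrix}1&1\\-1&-1\end{pmatrix}g(P_p)+\binom tt-(w'g(t)+\kappa_1)\binom1{-1}.$$
The constant terms define $\mathbf c$, and the linear part has norm at most $w$.

We have $g(t\pm\xi)=g(t)\pm g'(t)\xi+g_2\xi^2$. Hence a value passes unchanged from pair $j$ to pair $j+1$, and it becomes $2z^2-1$ on passing from pair $p$ to pair $1$. This map preserves $[-1,1]$, fixes $1$ and $-\frac12$, and sends $\cos\vartheta$ to $\cos2\vartheta$.

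**Step 2: The table.** Let $Q\in[0,1]^{n\times n}$ and $\eta=(1-w)/10$. Add five blocks $X,X',Y,Y',Y''\in\mathbb R^n$, with updates
$$X,X'\leftarrow0,\quad Y\leftarrow\tfrac\eta nQg(X),\quad Y'\leftarrow\eta g(X'),\quad Y''\leftarrow\tfrac\eta nQg(X)+\eta g(X').$$
Add the following term to the update of $P_1$:
$$-\eta n^{-1/2}\,\mathbf 1^T\big(g(Y'')-g(Y)-g(Y')\big)\binom1{-1}.\tag{2}$$
Since $\|Q/n\|\le1$, the whole linear part has norm at most $w+\sqrt3\eta+\sqrt6\eta\le(1+w)/2$.

Start with all pairs holding $1$, with $X=\alpha e_{a'}$ and $X'=\frac12e_a$ for some $\alpha\in[0,\frac12]$, and with $Y=Y'=Y''=0$. The last three blocks vanish except at time $1$, when
$$\mathbf 1^T(g(Y'')-g(Y)-g(Y'))=2g_2\langle Y,Y'\rangle.$$
Thus (2) acts only once. At time $2$, pair $1$ holds
$$1-\chi Q_{aa'},\qquad \chi=2g_2\eta^3n^{-3/2}g(\alpha)g(\tfrac12)/\kappa_1.$$

**Step 3: Reading a bit.** Let $K=\lfloor(T-2)/p\rfloor$ and $J=\lfloor K/6\rfloor$. Index the $N=n^2J$ initial states by $(a,a',k)$, with $0\le k<J$. For index $k$, choose $\alpha$ so that
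$$\chi=2(\pi8^k2^{-K})^2\le2^{-K}.$$
For large $C$, the condition $T\ge C\log n$ makes this possible and gives $K\ge6$. These initial states do not depend on $\sigma$.

Write $\sigma_{a,a',k}=(-1)^{\omega_k}$ with $\omega_k\in\{0,1\}$, and set
$$Q_{aa'}=s^2,\qquad s=\tfrac12\sum_{k<J}\omega_k8^{-k}.$$
Let $\nu=\pi8^k2^{-K}s\le2^{-K/2}/2$. The value held at time $2$ is $1-2\nu^2=\cos(2\arcsin\nu)$. At time $T$ it has reached pair $j_*=1+((T-2)\bmod p)$, which we take as the output. It then equals
$$z=\cos(2^{K+1}\arcsin\nu).$$

Since $0\le\arcsin\nu-\nu\le\nu^3$, the angle differs from $2\pi8^ks$ by at most $2^{-K/2}/4\le1/32$. Modulo $1$, the number $8^ks$ lies in $\omega_k/2+[0,1/14]$. Therefore
$$\sigma_{a,a',k}\,z\ge\cos(\pi/7)-1/32>1/2,$$
which gives property 2 for $\varepsilon\le\kappa_1/2$.

**Step 4: Reference states.** In $y_+$, all pairs hold $1$ and the other blocks vanish. The state $y_-$ is the same, except that pair $p-1$ holds $-\frac12$. This value is in pair $1$ at time $2$, and in pair $j_*$ at time $T$. Property 3 follows with $\kappa_*=\frac32\kappa_{j_*}$.

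All ring entries lie in $[\frac14,1-\kappa]$, and all other entries lie in $[0,\frac12]$. The initial norms are at most $\sqrt{2p+1}$. Taking $\varepsilon$ small and $C$ large finishes the proof. □

## B Proof of Theorem 1

Write $\beta=B_2$, so that $2B_1+\beta=1$. We take $W_1=B_1U$ and $W_2=\beta U$, with $\|U\|\le1$. A layer is then
$$h\mapsto\phi(UF(h,\bar h)),\qquad F(h,\bar h)=B_1(h+\bar h)+\beta\,h\odot\bar h.$$
In both parts, $n=\lfloor d/10\rfloor$ and unused coordinates are zero.

### B.1 Regular graphs

**Step 1: The graph.** Choose an integer $q\ge3$ so large that $\theta=1-2/q$ satisfies $B_1(1+\theta)+2\beta\theta>1$. Apply Lemma 1 with $T=L$ and
$$g(y)=F(y,\theta y)=B_1(1+\theta)y+\beta\theta y^2.$$

Let $D$ be a large multiple of $q$. For each of the $N+2$ initial states, create a *cluster*: a complete bipartite graph with $\theta D$ users and $\theta D$ items. Also create two *communities*. Each is a connected $(D-1)$-regular bipartite graph, for instance a circulant one, with $(N+2)\theta D^2/q$ nodes on each side.

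Join every cluster node to $D/q$ nodes on the opposite side of each community, using each community node exactly once. The resulting graph is connected and $D$-regular, so both normalizations give $\tilde A=A/D$. Choose $u_j$ in the cluster of $y_j$, and $i_\pm$ in the cluster of $y_\pm$.

Let $A_0$ agree with $\tilde A$ on cluster rows, and let each community row average only over its $D-1$ neighbors within the community. Then $\|\tilde A-A_0\|_\infty=2/D$. We first analyze propagation by $A_0$.

**Step 2: Producing a bias.** Add three groups of $n_0$ coordinates. Writing one entry per group, put
$$r_1=(1,1,0),\quad r_2=(0,1,1),\quad r_0=(1,-1,1),\quad r=r_1+r_2.$$
Then $r_0$ is orthogonal to $r_1$ and $r_2$, and $r\odot r=\frac53r-\frac23r_0$.

With $\bar s=\theta s+1/q$, choose $s\in(0,\frac12)$ satisfying
$$s=B_1(s+\bar s)+\tfrac53\beta s\bar s.$$
A solution exists because the right side is $B_1/q>0$ at $s=0$, and is $B_1+5\beta/12<\frac12$ at $s=\frac12$. For this $s$,
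$$F(sr,\bar sr)=sr-\tfrac23\beta s\bar s\,r_0.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto the span of $r_1$ and $r_2$. For decoder coordinates $y$ and added coordinates $x$, define
$$U(y,x)=\Big(V_\sigma y-\frac{\langle r_0,x\rangle}{2\beta s\bar sn_0}\,\mathbf c,\ \ \Pi x\Big).$$
Choose the constant $n_0$ so that $\sqrt{3n_0}\|\mathbf c\|/(2\beta s\bar sn_0)\le\varepsilon$. Then
$$\|U(y,x)\|^2\le\big((1-\varepsilon)\|y\|+\varepsilon\|x-\Pi x\|\big)^2+\|\Pi x\|^2\le\|y\|^2+\|x\|^2.$$
For large $d$, all $2p+5n+3n_0$ coordinates fit.

**Step 3: Exact dynamics under $A_0$.** Give the nodes of community $j$ the feature $(0,r_j)$. Give the cluster of an initial state $y$ the feature $(y,sr)$. All feature norms are at most a constant $R\ge1$.

The community states remain fixed. A cluster node with state $(y,sr)$ has $\bar h=(\theta y,\bar sr)$. By (3), its next pre-activation is
$$(V_\sigma g(y)+\mathbf c,\ sr).$$
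Its entries lie in $[0,1-\varepsilon']$, where $\varepsilon'=\min\{\varepsilon,1-2s\}$, so $\phi$ leaves them unchanged. Every cluster therefore runs the decoder exactly, and
$$\sigma_j\big(f(u_j,i_+)-f(u_j,i_-)\big)=2\kappa_*\sigma_j\xi_j\ge2\varepsilon^2.\tag{4}$$

**Step 4: Returning to $\tilde A$.** Consider two runs with these weights, row-stochastic matrices $A',A''$, and feature norms at most $R$. Let $\Delta_l$ be the largest distance between corresponding states at layer $l$. If both runs have entries in $[-1,1]$ through layer $l$, then (1) and $B_1+\beta\le1$ give
$$\Delta_{l+1}\le2\Delta_l+R\|A'-A''\|_\infty.\tag{5}$$

Set
$$\epsilon_0=\min\{\varepsilon'/2,\ \varepsilon^2/(8R)\},\qquad\tau=\epsilon_02^{-L}/R.$$
Multiply the community features by $1-\tau$. These are our final features.

Under $A_0$, the community states are now $(0,s_lr_j)$, where $0\le s_{l+1}=(1-\beta)s_l+\beta s_l^2\le s_l\le1-\tau$. By induction using (5), all states stay within $2^l\tau R\le\epsilon_0$ of those in Step 3. Thus every entry in this second run has absolute value at most $1-\tau$.

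Finally, replace $A_0$ by $\tilde A$, with $D\ge2^{L+1}R/\tau$. Another induction using (5) keeps this third run within $(2^l-1)2R/D\le\tau$ of the second. Its entries lie in $[-1,1]$, so the model belongs to $\mathcal F$.

Each final embedding is within $2\epsilon_0$ of its value in Step 3. The margin (4) therefore falls by at most $8R\epsilon_0\le\varepsilon^2$. The least admissible $D$ is $2^{O(L)}$, and the graph has $O(ND^2)=2^{O(L)}$ nodes. □

### B.2 Perfect matchings

Give both ends of each edge the same feature. A layer becomes $h\mapsto\phi(Ug(h))$, where $g(y)=(1-\beta)y+\beta y^2$ is a bijection of $[0,1]$. Apply Lemma 1 with $T=\lfloor L/2\rfloor$, and put $\lambda=1+\beta$. The decoder on the edge of $u_j$ starts at $y_j$.

**Step 1: Supply and clock.** Add a supply line of $L$ groups, each with $n_0$ coordinates, and a clock line of $L$ single coordinates. The matrix $U$ shifts each line one place toward its head.

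The supply line starts with all ones, so its head is all ones at times $0,\dots,L-1$. Update the decoder by
$$y\leftarrow V_\sigma g(y)+\mathbf c\,\mathbf 1^Tg(\text{supply head})/n_0.$$
The map in the second term has norm at most $\varepsilon/2$ for a large constant $n_0$.

For any $\alpha\in[0,1]$, we can initialize the clock so that its head $k$ has $g(k)=\alpha$ at time $T$ and vanishes at other times. To do so, place the $(T+1)$-fold preimage of $\alpha$ under $g$ in position $T+1$.

**Step 2: A gate.** Let $o_\pm$ be the decoder outputs and $\eta=\varepsilon/6$. Add four coordinates, initially zero, with
$$G_\pm\leftarrow\eta(g(o_\pm)+g(k)),\qquad G'_\pm\leftarrow\eta g(o_\pm).$$
This linear map has norm at most $\sqrt6\eta\le\varepsilon/2$. The quantity
$$\omega=g(G_+)-g(G'_+)-g(G_-)+g(G'_-)$$
vanishes except at time $T+1$, when it equals $4\beta\eta^2\alpha g'(t)\xi_j$.

**Step 3: An amplifier.** Add two groups of $L$ coordinates. On them, $U$ fixes $(\mathbf 1,\mathbf 1)$, multiplies $(\mathbf 1,-\mathbf 1)$ by $1-1/L$, and annihilates the orthogonal complement. It also adds $\omega(\mathbf 1,-\mathbf 1)/(3L^{3/2})$, which is a map of norm at most $1/L$ from the gate.

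The matrix $U$ now has three parts: the shifts, the map into the decoder and gate, and the map into the amplifier. Each has norm at most $1$. They read disjoint coordinates and write disjoint coordinates, so $\|U\|\le1$. All coordinates fit when $L\le cd$.

Write the values of the two groups as $1-\delta_l\pm\zeta_l$, starting from $\delta_0=\lambda^{-L}/4$ and $\zeta_0=0$. Put $\mu_l=\lambda-2\beta\delta_l$. Apart from the single input to $\zeta_{T+2}$,
$$\delta_{l+1}=\lambda\delta_l-\beta(\delta_l^2+\zeta_l^2),\qquad \zeta_{l+1}=(1-1/L)\mu_l\zeta_l.$$
Choose
$$\alpha=\frac{3L^{3/2}\delta_{T+2}}{4\beta\eta^2g'(t)}.$$
This number is independent of $\sigma$. It is at most $1$ for large $L$, since $\delta_{T+2}\le\lambda^{T+2-L}$. It gives $\zeta_{T+2}=\xi_j\delta_{T+2}$.

By induction,
$$|\zeta_l|\le\delta_l\le\lambda^{l-L}/4,\qquad \delta_{l+1}\ge\mu_l\delta_l.$$
All pre-activations therefore lie in $[0,1]$. Moreover,
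$$\prod_{l<L}\mu_l\ge\lambda^L\Big(1-\sum_{l<L}2\beta\delta_l\Big)\ge\lambda^L/2.$$
Since $(1-1/L)^L\ge\frac14$, we obtain $\sigma_j\zeta_L\ge\varepsilon/32$.

**Step 4: Scores.** The edges of $i_\pm$ start with the same $\delta_0$, with $\zeta_0=\pm\delta_0$, and with zeros outside the amplifier. The same estimates give final values $\zeta_L=\pm\zeta_*$, where $\zeta_*\ge1/32$. Their embeddings differ by $2\zeta_*(\mathbf 1,-\mathbf 1)$, so
$$\sigma_j\big(f(u_j,i_+)-f(u_j,i_-)\big)\ge4L\cdot\frac1{32}\cdot\frac\varepsilon{32}=\frac{\varepsilon L}{256}.$$
All squared feature norms are $O(L)$, which proves the claim. □

## C Proofs of Section 3.2

**Proof of Lemma 2.** Take two models in $\mathcal F$ with $\|W_j-W_j'\|\le\epsilon B_j$ for $j=1,2$. By (1), the largest distance between their states satisfies
$$\Delta_{l+1}\le(\mathcal C+B_2)\Delta_l+\mathcal C^{l+1}R\epsilon,\qquad\Delta_0=0.$$
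Hence $\Delta_L\le L(\mathcal C+B_2)^LR\epsilon$, and their losses differ everywhere by at most $\Lambda\epsilon$. The volumetric bound in dimension at most $2d^2$ gives a uniform $\epsilon$-cover of the loss class of size at most $(1+2\Lambda/\epsilon)^{2d^2}$.

In the transductive setting, test loss minus training loss is the centered mean over the smaller part, multiplied by a number of absolute value at most $2$. Hoeffding's inequality holds with or without replacement [14]. In both settings, the centered process defining the gap thus has sub-Gaussian increments, with scale $O(m_*^{-1/2})$ times the uniform distance. Dudley's inequality [15, Theorem 8.1.3] bounds its expected supremum by a constant times
$$\frac1{\sqrt{m_*}}\int_0^1\sqrt{2d^2\log(1+2\Lambda/\epsilon)}\,d\epsilon=O\Big(d\sqrt{\log(2+\Lambda)/m_*}\Big).\qquad\square$$

**Proof of Lemma 3.** We use Assouad's argument. Let $\epsilon=\frac18\min\{1,\sqrt{N/m}\}$. Under $\mathcal D_\sigma$, draw $j$ uniformly and give comparison $j$ the label $\sigma_j$ with probability $\frac12+\epsilon$. Since $\ell_\rho(-t)=1-\ell_\rho(t)$, the excess loss of any $f$ is
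$$\frac{2\epsilon}N\sum_j\ell_\rho\big(\sigma_j(f(z_j)-f(z_j'))\big).$$

Flipping one $\sigma_j$ changes the sample law by KL divergence at most $16m\epsilon^2/N\le\frac14$. By Pinsker's inequality, the total variation distance is at most $\frac12$. For $f=\hat f$, each summand therefore has expectation at least $\frac14$ when $\sigma$ is uniform. Some $\sigma$ gives excess loss at least $\epsilon/2$.

Apply this to empirical risk minimization over the $2^N$ shattering models. Its expected excess loss is at most the expected gap over those models, which proves the inductive claim.

For the transductive claim with $m\le m'$, draw the whole list independently from this hard distribution. Jensen's inequality over the test part gives the same lower bound on average, and hence for some fixed list. If $m'<m$, exchange the two parts and flip all labels. □

**Proof of Theorem 2.** Lemma 2 gives the upper bound because $\log(2+\Lambda)=O(L)$. Approximate empirical risk minimization transfers it to the excess loss. For the lower bounds, apply Theorem 1 to the subclass with weight bounds $B_1/\mathcal C$ and $B_2/\mathcal C$, and then apply Lemma 3. □

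## D Proofs of Section 4

### D.1 Proof of Proposition 1

Part 1 is Lemma 2 with $\Lambda=O(L)$.

For part 2, write $h_v^L=(2W_1)^L\tilde x_v$, where $\tilde x=((I+\tilde A)/2)^Lx$ and $\|\tilde x_v\|\le R$. Then $f(u,i)=\langle M,\tilde x_u\tilde x_i^T\rangle$ with $\|M\|_F\le\sqrt d$. Score differences lie in a linear class of Rademacher complexity at most $2R^2\sqrt{d/m}$. Symmetrization and contraction give the claim.

For part 3, let $\kappa=\sup_{y\ne0}\tanh^2(y)/|y|<1$. Let $Y_l$ be the largest pre-activation norm at layer $l\ge1$. By Cauchy–Schwarz,
$$\|h_v^l\odot h_w^l\|\le\|h_v^l\odot h_v^l\|^{1/2}\|h_w^l\odot h_w^l\|^{1/2}\le\kappa Y_l.$$
Thus $Y_{l+1}\le(2B_1+\kappa B_2)Y_l$. Since $Y_1\le R$ and $|f|\le Y_L^2$, we can take $\varrho=(2B_1+\kappa B_2)^2$. □

### D.2 Proof of Theorem 3

Constants may depend on $d$, $\rho$ and $\beta=B_2$. From layer $1$ onward, both ends of an edge have the same state. The state $h^1$ is linear in $W=(W_1,W_2)$, and
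$$h^{l+1}=P(h^l),\qquad P(h)=2W_1h+W_2(h\odot h).$$
We show that the state is usually very near $\mathcal T=\{-1,0,1\}^d$. Long stretches of layers can then be replaced by polynomials of low degree.

**Step 1: Loss of norm.** Let $\Phi_l=\|h^l\|^2\in[0,d]$ and $E_l=\sum_k(h_k^l)^2(1-(h^l_k)^2)$. Convexity of the squared norm gives
$$\Phi_{l+1}\le(1-\beta)\|h^l\|^2+\beta\|h^l\odot h^l\|^2=\Phi_l-\beta E_l.$$
Also $\min\{y,1-y\}\le2y(1-y)$ on $[0,1]$. Hence both $\operatorname{dist}(\Phi_l,\mathbb Z)$ and $\operatorname{dist}(h^l,\mathcal T)^2$ are at most $2E_l$.

Split $\{1,\dots,L\}$ into at most $d+1$ intervals on which the integer nearest to $\Phi_l$ is constant. Within an interval, let $\psi_l$ be $\Phi_l$ minus that integer, and let $r(l)$ be the distance from $l$ to the nearer endpoint. Then
$$|\psi_l|\le\tfrac12,\qquad\psi_{l+1}\le\psi_l-\tfrac\beta2|\psi_l|.$$
Positive values shrink geometrically from the left endpoint, and negative values grow geometrically in size toward the right endpoint. Therefore $|\psi_l|\le(1+\beta/2)^{-r(l)}$. For $r(l)\ge1$, we also have $\beta E_l\le|\psi_l|+|\psi_{l+1}|$, so
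$$\operatorname{dist}(h^l,\mathcal T)\le Ce^{-c\,r(l)}.\tag{6}$$

**Step 2: Polynomial jumps.** A *$k$-orbit*, for $k\ge1$, is a sequence $s_0,\dots,s_k$ obtained by iterating some map $\mathcal T\to\mathcal T$. There are $O(1)$ such sequences for each $k$. The orbit *fits* $(W,h)$ if
$$\|h-s_0\|\le9^{-k},\qquad\|P(s_j)-s_{j+1}\|\le9^{-k}\quad(j<k).$$
For a fitting orbit and complex $z$, define $\epsilon_0(z)=z(h-s_0)$ and
$$\epsilon_{j+1}=z(P(s_j)-s_{j+1})+2W_1\epsilon_j+W_2(2s_j\odot\epsilon_j+\epsilon_j\odot\epsilon_j).$$
Then $P^k(h)=s_k+\epsilon_k(1)$. For $|z|\le2$ and $j\le k$, induction gives $\|\epsilon_j\|\le(3^{j+1}-1)9^{-k}\le1$.

By Cauchy's estimate, truncating $\epsilon_k$ after $z^{7L}$ changes its value at $1$ by at most $2^{-7L}$. By another induction, the coefficient of $z^a$ in $\epsilon_j$ has degree at most $a(j+1)$ in $(W,h)$. So a polynomial of degree $O(L^2)$, depending only on the orbit, approximates $P^k(h)$ within $2^{-7L}$.

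**Step 3: A short simulation.** Start from $h^1$. At each move, jump along a longest fitting orbit that does not pass layer $L$, breaking ties in a fixed order. If none fits, apply $P$ once. The map $P$ is $3$-Lipschitz on $[-\frac32,\frac32]^d$. For a model in $\mathcal F$, the accumulated error is therefore always at most $L3^L2^{-7L}\le9^{-L}/2$.

Suppose that $r(l)$ exceeds a large constant, and let $k=\lfloor c'r(l)\rfloor$ for a small constant $c'$. By (6), the nearest points $s_j\in\mathcal T$ to $h^{l+j}$, for $0\le j\le k$, are within $9^{-k}/4$. It follows that $\|P(s_j)-s_{j+1}\|\le9^{-k}$. Thus $s_{j+1}$ is the unique point of $\mathcal T$ nearest to $P(s_j)$, and the sequence is an orbit. It fits the simulated state.

Such a move advances by $\Omega(r(l))$ layers, and every move advances by at least one. The simulation consequently takes $O(\log L)$ moves in each interval, and $O(\log L)$ in total.

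**Step 4: Counting signs.** Each move has $O(L)$ outcomes, tests $O(L^2)$ polynomial inequalities, and multiplies the degree in $W$ by $O(L^2)$. A comparison involves at most four nodes. Hence the sign of its simulated score difference is determined by the signs of a fixed family of $\exp(O(\log^2L))$ polynomials in $W$, each of degree $\exp(O(\log^2L))$. For large $L$, the simulation error in a score difference is below $\rho$.

Warren's bound, in the form given in [16], says that $M\ge v$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(8e\Delta M/v)^v$ sign patterns in $\{-,0,+\}^M$. Shattering $N$ comparisons therefore requires
$$2^N\le\big(N\exp(O(\log^2L))\big)^{2d^2},$$
which gives $N=O(\log^2L)$. □
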